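\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aopt}{A_{\mathrm{opt}}}
\newcommand{\Ahyp}{A_{\mathrm{hyp}}}
\DeclareMathOperator{\HYP}{HYP}
\DeclareMathOperator{\APP}{APP}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf Convex Problems, Many Objectives,\\ and the Approximation Ratio of\\ Optimal Hypervolume Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many multi-objective algorithms choose $\mu$ solutions of maximal hypervolume in the hope that they approximate the Pareto front well. We determine the worst-case multiplicative approximation ratio of this rule on convex maximization problems with $d$ objectives. With the origin as reference point, the ratio is bounded independently of the ranges of the objectives. For two objectives it is exactly $1+1/\mu$, which is best possible. For many objectives, put $q=\mu^{-1/(d-1)}$. The best possible ratio is asymptotically $1/(1-q)$, and we prove that the ratio of the hypervolume is asymptotically $1/(1-qe^{1-q})$ whenever $\ln\mu\gg\sqrt d$. Thus the hypervolume multiplies a small optimal error by $e$ and turns a large optimal ratio $\alpha$ into $2\alpha^2$. These losses occur already on the linear front, where for $\ln\mu\ll\sqrt d$ the whole population collapses to the center. We also construct a nearly linear front on which no reference point does better than the origin, and we show that a distant reference point followed by an averaging step reduces $2\alpha^2$ to $O(\alpha\log\alpha)$.
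\end{abstract}

\section{Introduction}

A problem with several conflicting objectives usually has far more optimal trade-offs than an algorithm can store. One therefore represents the Pareto front by a population of $\mu$ solutions. The quality of a population can be measured by its approximation ratio~\cite{PY}, the smallest factor by which it has to be stretched in order to dominate the front. An algorithm cannot evaluate this ratio without knowing the front. Algorithms such as the SMS-EMOA~\cite{BNE} maximize the hypervolume indicator~\cite{ZT} instead. The question is how much is lost by this substitution.

Friedrich, Neumann and Thyssen~\cite{FNT} compared the two goals for two objectives. They showed that nothing is lost on linear fronts and on the fronts $c/x$ if both extreme points are prescribed, and they exhibited reference points for which the unrestricted optimum is reached. Their numerical study revealed a further phenomenon. When the range of one objective grows, the ratio of the hypervolume appears to stay bounded on concave fronts, but not on convex ones. They asked for results on wider classes of fronts and on more than two objectives.

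Bringmann and Friedrich~\cite{BF} proved a worst-case ratio of $1+\Theta(1/\mu)$ for arbitrary bi-objective fronts. The hidden constant grows with the ranges of the objectives and can be much larger than the optimal one, which led to the logarithmic hypervolume indicator~\cite{FBVI}. For three objectives, Shang et al.~\cite{Shang} showed that the uniform grid on a linear front need not maximize the hypervolume. Warnow~\cite{Warnow} relates gap-type and volume-type quality measures in any dimension. On the side of optimal approximations, Compton et al.~\cite{CLMQZ} recently proved that every compact convex subset of $\R^d_{\ge0}$ is approximated within any fixed ratio larger than one by $2^{O(d)}$ of its points, whatever the ranges are. We are not aware of a range-free guarantee of this kind for hypervolume maximization with $\mu>1$ points, or of sharp bounds on its loss as $d$ grows.

In this paper we determine this loss for \emph{convex problems}, by which we mean that the region dominated by the front is convex. Examples are multi-objective linear programs, the maximization of concave objectives over a convex set, and problems in which one may randomize over solutions. For two objectives these are the problems with \emph{concave} fronts in the terminology of~\cite{FNT}. There we prove that the hypervolume achieves the ratio $1+1/\mu$ and that no selection rule has a better worst case. This explains the numerical observation above.

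For many objectives the hypervolume is no longer optimal. Let $q=\mu^{-1/(d-1)}$. We show that the worst-case ratios of an optimal approximation and of an optimal hypervolume distribution are asymptotically
\[
 \frac1{1-q}\qquad\text{and}\qquad\frac1{1-q\,e^{1-q}},
\]
provided that $\ln\mu\gg\sqrt d$. Both worst cases are attained asymptotically on the linear front, so the agreement found in~\cite{FNT} fails on the very front where it was discovered. For all $d$ and $\mu$ we determine the error of the hypervolume up to absolute constants (Theorem~\ref{thm:main}). The bounds apply to every population that cannot be improved by exchanging one point.

These results take the origin as the reference point. In view of~\cite{FNT}, one may hope that another choice removes the loss. We show that this is not so once fronts may deviate from convexity by a factor $1+o(1)$. In that class the origin is asymptotically the best reference point in the worst case, even if the reference point may depend on the front (Theorem~\ref{thm:ref}). A distant reference point does help if the solutions are afterwards averaged with one central solution (Theorem~\ref{thm:repair}).

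Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:origin} treats optimal approximations and then gives matching upper and lower bounds for the hypervolume. Section~\ref{sec:ref} is devoted to other reference points, and Section~\ref{sec:concl} lists what remains open.

\section{Convex Problems, the Hypervolume Indicator, and Approximations}\label{sec:prelim}

We maximize $d\ge2$ nonnegative objectives. Inequalities between vectors are componentwise, and $y$ \emph{dominates} $x$ if $x\le y$. We write $[x,y]=\{u\mid x\le u\le y\}$, $|x|=\sum_ix_i$, $\one=(1,\dots,1)$, $e_i$ for the unit vectors, and $x^+$ for the componentwise positive part. The function
\[
 \psi(x)=x\,e^{1-x}\qquad(x\ge0)
\]
appears throughout. It increases on $[0,1]$, has $\psi(1)=1$, and decreases afterwards.

We identify a problem with the set of nonnegative vectors dominated by its objective vectors. Thus a \emph{problem} is a compact set $K\subset\R^d_{\ge0}$ of positive volume such that $y\in K$ implies $[0,y]\subseteq K$. Its maximal elements form the Pareto front. For $\kappa\ge1$ we call $K$ \emph{$\kappa$-convex} if $\conv K\subseteq\kappa K$, so that $1$-convex means convex. The linear front belongs to the convex problem
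\[
 \Delta=\{y\ge0\mid |y|\le d\}.
\]
A \emph{solution set} is a multiset $X$ of $\mu$ points of $K$. We write $X+z$ and $X-y$ for adding and removing one point.

\subsection{Hypervolume indicator}

For a reference point $r\in\R^d$ let $D_r(X)=\bigcup_{y\in X}[r,y]$ and $\HYP_r(X)=\vol(D_r(X))$. The \emph{exclusive region} of $y\in X$ is $[r,y]\setminus D_r(X-y)$, and its volume is the \emph{contribution} of $y$. Exclusive regions are pairwise disjoint. If $u$ lies in the exclusive region of $y$, then no other point of $X$ dominates any $u'\ge u$. The \emph{largest gain} is
\[
 \gamma_r(X)=\max_{z\in K}\HYP_r(X+z)-\HYP_r(X).
\]
We omit the index if $r=0$.

\begin{definition}
An \emph{optimal hypervolume distribution} is a solution set of size $\mu$ that maximizes $\HYP_r$. A solution set $X$ is \emph{locally optimal} if $\HYP_r(X+z-y)\le\HYP_r(X)$ for all $z\in K$ and $y\in X$.
\end{definition}

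Optimal hypervolume distributions exist by compactness and are locally optimal.

\begin{lemma}\label{lem:local}
Let $X$ be locally optimal and let $z$ attain $\gamma_r(X)$. Then all contributions in $X+z$, and all contributions in $X$, are at least $\gamma_r(X)$.
\end{lemma}

\begin{proof}
The contribution of $y$ in $X+z$ is $\HYP_r(X+z)-\HYP_r(X+z-y)$, which is at least $\HYP_r(X+z)-\HYP_r(X)$. Removing $z$ does not decrease the other contributions.
\end{proof}

The \emph{Nash point} of $K$ is the maximizer of $\prod_iy_i$ over $\conv K$~\cite{Nash}. We call $K$ \emph{normalized} if its Nash point is $\one$. The first part of the next lemma is the classical proportional fairness of this point.

\begin{lemma}\label{lem:norm}
A normalized problem is contained in $\Delta$. For $y\in\Delta$ and every $i$,
\begin{equation}\label{eq:amgm}
 \prod_jy_j\le\psi(y_i)\qquad\text{and}\qquad\prod_{j\ne i}y_j\le e\,(1-y_i/d)^{d-1}.
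\end{equation}
\end{lemma}

\begin{proof}
For $y\in K$, the derivative of the product at $\one$ in the direction $y-\one$ is $|y|-d$, and it cannot be positive. The first inequality in~\eqref{eq:amgm} follows from $y_j\le e^{y_j-1}$ for $j\ne i$. The second follows from the inequality of arithmetic and geometric means and $(d/(d-1))^{d-1}\le e$.
\end{proof}

\subsection{Approximations}

We use the notion of approximation of~\cite{PY,FNT}.

\begin{definition}
The \emph{approximation ratio} $\APP(X)$ is the smallest $\alpha\ge1$ such that for every $x\in K$ there is a $y\in X$ with $x\le\alpha y$. It is $\infty$ if there is no such $\alpha$. We call $\APP(X)-1$ the \emph{error} of $X$.
\end{definition}

Rescaling the objectives, together with the reference point, changes neither approximation ratios nor global or local optimality. We may therefore normalize a problem whenever this is convenient.

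\section{Results for the origin as reference point}\label{sec:origin}

Throughout this section $r=0$. We compare the following two quantities.

\begin{definition}
With $K$ ranging over the convex problems with $d$ objectives, let
\[
 \Aopt(d,\mu)=\sup_K\,\inf_X\,\APP(X),\qquad \Ahyp(d,\mu)=\sup_K\,\sup_{X^*}\,\APP(X^*).
\]
Here $X$ ranges over all solution sets of size $\mu$, and $X^*$ over the optimal hypervolume distributions of size $\mu$.
\end{definition}

\subsection{Optimal approximations}

We first determine what any selection rule can achieve. We use one external result, a theorem of Rogers~\cite{Rogers}: there is an absolute constant $c_0$ such that for every convex body $C\subset\R^d$ there is a periodic set $\Lambda$ with $\Lambda+C=\R^d$ that has at most $c_0d\ln d/\vol(C)$ points per unit volume on average. The upper bound below applies it in the manner of Rogers and Zong~\cite{RZ}. Together, the two bounds identify the optimal base of the exponential in the covering theorem of~\cite{CLMQZ} as $\alpha/(\alpha-1)$ for the ratio $\alpha$.

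\begin{theorem}\label{thm:opt}
Every convex problem has a solution set $X$ of size $\mu$ with
\[
 1-\frac1{\APP(X)}\le\Big(\frac{c_0d^2\ln d}{\mu}\Big)^{1/(d-1)}.
\]
Every solution set $X$ of size $\mu$ for the problem $\Delta$ satisfies
\[
 \APP(X)-1\ge\frac{1-1/d}{(d\mu)^{1/(d-1)}-1}.
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be the right-hand side of the first bound. We may assume $\lambda<1$. The shell $B=K\setminus\bigcup_{0<s<1-\lambda}sK$ has volume at most $d\lambda\vol(K)$. Apply Rogers' theorem to $C=-\lambda K$. By averaging over the translates of $\Lambda$, we may assume that $\Lambda\cap B$ has at most $c_0d^2\ln d\cdot\lambda^{1-d}=\mu$ points. For each $x$ on the Pareto front there is a $y\in\Lambda$ with $y\in(1-\lambda)x+\lambda K$. Then $y\in K$ by convexity and $y\ge(1-\lambda)x$. The maximality of $x$ gives $y\in B$. Hence $\Lambda\cap B$ has ratio at most $1/(1-\lambda)$.

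For the second bound let $\APP(X)<\alpha<\infty$. Let $\nu$ be the $d$-fold product of the measure on $[0,\infty)$ that has a unit atom at $0$ and the density $e^x$. Then $\nu([0,y])=e^{|y|}$ for all $y\ge0$. By scaling, every simplex $\Delta_s=\{x\ge0\mid|x|\le s\}$ is covered by $\mu$ boxes $[0,y]$ with $|y|\le\alpha s$. Thus $\nu(\Delta_s)\le\mu e^{\alpha s}$, and for $\beta>\alpha$ we get
\[
 \Big(\frac\beta{\beta-1}\Big)^d=\int e^{-\beta|x|}\,d\nu(x)=\int_0^\infty\beta e^{-\beta s}\nu(\Delta_s)\,ds\le\frac{\mu\beta}{\beta-\alpha}.
\]
The choice $\beta-1=(\alpha-1)/(1-1/d)$ gives $(\beta-1)/(\beta-\alpha)=d$ and therefore $\big(1+\frac{1-1/d}{\alpha-1}\big)^{d-1}\le d\mu$. Now let $\alpha$ decrease to $\APP(X)$.
\end{proof}

\subsection{Analytic results for two objectives}

For two objectives the hypervolume has the best possible worst case for every population size. The proof starts from the first-order condition of Auger et al.~\cite{ABBZ}, which convexity turns into a global inequality.

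\begin{theorem}\label{thm:two}
Every locally optimal set $X$ of size $\mu$ for a convex bi-objective problem has $\APP(X)\le1+1/\mu$. Moreover,
\[
 \Ahyp(2,\mu)=\Aopt(2,\mu)=1+1/\mu.
\]
\end{theorem}

\begin{proof}
If $\gamma(X)=0$, the closed set $D(X)$ contains the interior of $K$, so $\APP(X)=1$. Otherwise all contributions are positive by Lemma~\ref{lem:local}. Then $X$ consists of points $P_i=(x_i,y_i)$ with $0=x_0<x_1<\dots<x_\mu$ and $y_1>\dots>y_\mu>y_{\mu+1}=0$. Put $w_i=x_i-x_{i-1}$ and $h_i=y_i-y_{i+1}$.

If $P_i$ is replaced by a nearby point $(x,y)$, its contribution becomes $(x-x_{i-1})(y-y_{i+1})$. Moving $P_i$ towards any $z\in K$ cannot increase this product. Hence
\begin{equation}\label{eq:support}
 L_i(z)\le L_i(P_i)\quad\text{for all }z\in K,\qquad\text{where } L_i(x,y)=\frac x{w_i}+\frac y{h_i}.
\end{equation}
The inequalities $L_i(P_{i+1})\le L_i(P_i)$ and $L_{i+1}(P_i)\le L_{i+1}(P_{i+1})$ say that $w_{i+1}\le w_i$ and $h_i\le h_{i+1}$.

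Consider an inner corner $C_i=(x_i,y_{i+1})$ with $0\le i\le\mu$, and let $j=\max\{i,1\}$. By the monotonicity just shown, $x_i\ge iw_j$ and $y_{i+1}\ge(\mu-i)h_j$. Thus $L_j(C_i)\ge\mu$. We also have $L_j(P_j)=L_j(C_i)+1$.

Let $\alpha=1+1/\mu$ and suppose that no point of $X$ dominates $z/\alpha$ for some $z\in K$. Then $z\ge\alpha C_i$ and $z\ne\alpha C_i$, where $i$ is the number of points of $X$ strictly to the left of $z/\alpha$. So $L_j(z)>\alpha L_j(C_i)\ge L_j(P_j)$, contrary to~\eqref{eq:support}.

For the lower bound take $K=\Delta$. Two of the $\mu+1$ points $(2i/\mu,2-2i/\mu)$ are approximated by the same $y\in X$. This forces $\APP(X)\,|y|\ge2+2/\mu$, while $|y|\le2$.
\end{proof}

\subsection{Analytic results for general convex problems}

The upper bound for $d$ objectives has two steps. A badly approximated point creates a large gain. On the other hand, $\mu+1$ points of $\Delta$ cannot all have large contributions.

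\begin{lemma}\label{lem:hole}
Every solution set $X$ of a normalized $\kappa$-convex problem satisfies $1/\APP(X)\ge1/\kappa-\gamma(X)^{1/d}$.
\end{lemma}

\begin{proof}
Suppose $1/\APP(X)<\beta<1/\kappa$. Then there is an $x\in K$ such that no point of $X$ dominates $\beta x$. Let $z=\beta x+(1/\kappa-\beta)\one$. As $\kappa z$ is a convex combination of $x$ and $\one$, we have $z\in K$. The cube $[\beta x,z]$ is disjoint from $D(X)$, so $(1/\kappa-\beta)^d\le\gamma(X)$.
\end{proof}

For the second step we use a pair of weights. For $0<a<1$ put
\[
 \sigma=1-a,\qquad v(u)=\sum_i(u_i-a)^+,\qquad P_a(E)=\int_Ee^{-v(u)/\sigma}\,du\quad(E\subseteq\R^d_{\ge0}).
\]
Since $a+\sigma=1$, the measure $P_a$ is a product of probability measures whose densities are nonincreasing and at most $1$.

\begin{lemma}\label{lem:weights}
For $y\ge0$ we have
\begin{equation}\label{eq:box}
 \int_{[0,y]}e^{v(u)/a}\,du\le a^de^{|y|/a-d},
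\end{equation}
with equality if $y\ge a\one$. If $y\in\Delta$ and $E\subseteq[0,y]$ is measurable with $P_a(E)\le a^d$, then $\vol(E)\le\psi(a)^d$.
\end{lemma}

\begin{proof}
The integral factorizes. Its $i$-th factor equals $ae^{y_i/a-1}$ if $y_i\ge a$, and it equals $y_i\le ae^{y_i/a-1}$ otherwise. H\"older's inequality applied to $1=(e^{-v/\sigma})^\sigma(e^{v/a})^a$ gives
\[
 \vol(E)\le P_a(E)^\sigma\big(a^de^{\sigma d/a}\big)^a\le a^de^{\sigma d}=\psi(a)^d.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be a locally optimal set of size $\mu$ for a $\kappa$-convex problem. Then
\[
 \frac1{\APP(X)}\ge\frac1\kappa-\psi(a),\qquad\text{where }
 a=\min\Big\{\Big(\frac1{\mu+1}\Big)^{1/d},\ \Big(\frac{ed}{\mu+1}\Big)^{1/(d-1)}\Big\}.
\]
If the problem is convex, then also $\APP(X)\le5d$.
\end{theorem}

\begin{proof}
Normalize the problem and write $\gamma=\gamma(X)$. By Lemma~\ref{lem:hole}, the first claim follows from $\gamma\le\psi(a)^d$. Let $z$ attain $\gamma$, let $D=D(X+z)$, and let $E_y$ denote the $\mu+1$ exclusive regions of $X+z$. They are disjoint and have volume at least $\gamma$. If $a^d=1/(\mu+1)$, one of them has $P_a(E_y)\le a^d$, and Lemma~\ref{lem:weights} gives $\gamma\le\psi(a)^d$.

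Now let $a^{d-1}=ed/(\mu+1)$ and suppose $\gamma>\psi(a)^d$. As $\psi(a)<ea$, we can choose $s$ with $\psi(a)<s\le\min\{\gamma^{1/d},ea\}$. Consider the layer
\[
 S=\{u\in D\mid u+s\one\notin D\}.
\]
We claim that $\vol(E_y\cap S)\ge s^d$ for every $y$. This is clear if $E_y\subseteq S$. Otherwise there is a $u\in E_y$ with $u+s\one\in D$. Only $y$ can dominate $u+s\one$, so $u\le y-s\one$. Then the cube $\prod_i(y_i-s,y_i]$ lies in $E_y\cap S$, which proves the claim.

Translation by $s\one$ maps $D\setminus S$ onto $D\cap\{u\ge s\one\}$ and does not increase the density of $P_a$. Hence
\[
 P_a(S)\le P_a\big(D\setminus\{u\ge s\one\}\big)\le ds\le eda.
\]
So some $y$ has $P_a(E_y\cap S)\le eda/(\mu+1)=a^d$. Lemma~\ref{lem:weights} gives $s\le\psi(a)$, a contradiction.

Finally let $\kappa=1$. If $\gamma\le1/2$, Lemma~\ref{lem:hole} gives $1/\APP(X)\ge1-2^{-1/d}\ge1/(2d)$. If $\gamma>1/2$, Lemma~\ref{lem:local} and~\eqref{eq:amgm} give $\psi(y_i)>1/2$, and thus $y_i>1/5$, for all $y\in X$ and all $i$. No coordinate in $K$ exceeds $d$, so $\APP(X)\le5d$.
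\end{proof}

\subsection{Analytic results for linear fronts}

We now show that the function $\psi$ cannot be improved. In this subsection $K=\Delta$. The main step is that \emph{every} population admits a large gain. We add a random point whose distribution makes the use of H\"older's inequality in Lemma~\ref{lem:weights} nearly tight. The argument is modeled on converse proofs in rate-distortion theory. The decomposition of an exponential variable that it uses is familiar from that theory; see Verd\'u~\cite{Verdu}.

\begin{lemma}\label{lem:gain}
Let $0<a<1$, $\sigma=1-a$ and $k\ge4$ satisfy
\begin{equation}\label{eq:cond}
 k\mu\,a^{d-1}\exp\big(2k^2\sqrt{\sigma d}\big)\le1.
\end{equation}
Then every multiset $X$ of at most $\mu$ points of $\Delta$ has
\[
 \gamma(X)\ge(1-3/k)\exp\big(-2k\sqrt{\sigma^3d}\big)\,\psi(a)^d.
\]
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_d$ be independent exponential variables with mean $\sigma$, and put $T=|Z|$ and $Y=a\one+Z$. Given $Z$, draw $U\in[0,Y]$ with density $a^{-d}e^{(v(u)-T)/a}$. This is a probability density by the equality case of~\eqref{eq:box}. Let $V_i=(U_i-a)^+$ and $W_i=Z_i-V_i$, so that $T=v(U)+|W|$.

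Since $1/a+1/\sigma=1/(a\sigma)$, the joint density of $(U,W)$ on $\R^{2d}_{\ge0}$ is
\[
 \sigma^{-d}e^{-(v(u)+|w|)/\sigma}\cdot a^{-d}e^{-|w|/a}=e^{-v(u)/\sigma}\cdot(a\sigma)^{-d}e^{-|w|/(a\sigma)}.
\]
Hence all $V_i$ and $W_i$ are independent, and $W_i$ is exponential with mean $a\sigma$. The variable $V_i$ is zero with probability $a$ and otherwise exponential with mean $\sigma$. It has mean $\sigma^2$ and variance $2\sigma^3-\sigma^4$. Consequently
\[
 \Xi=\frac{|W|}a-T=\sum_i\Big(\frac\sigma aW_i-V_i\Big)
\]
has mean $0$ and variance $2\sigma^3d$.

Let $s=|Y|/d=a+T/d$ and $D=D(X)$. The point $Y/s$ lies in $\Delta$. Adding it to $X$ increases the hypervolume by
\[
 s^{-d}\vol\big([0,Y]\setminus sD\big)=s^{-d}a^d\,\Ex\big[1_{\{U\notin sD\}}\,e^{|W|/a}\bigm|Z\big].
\]
We use $s^{-d}\ge e^{-d(s-1)}=e^{\sigma d-T}$ and take expectations to obtain
\begin{equation}\label{eq:exp}
 \gamma(X)\ge\psi(a)^d\;\Ex\big[1_{\{U\notin sD\}}\,e^\Xi\big].
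\end{equation}

Put $\xi=2k\sqrt{\sigma^3d}$, and let $G$ be the event that $-\xi\le\Xi\le\xi$ and $T\ge\sigma(d-1)/k$. The first condition fails with probability at most $1/k$ by Chebyshev's inequality. The same holds for the second by Markov's inequality, since $\Ex[1/T]=1/(\sigma(d-1))$. On $G$ we have, by~\eqref{eq:cond},
\begin{equation}\label{eq:small}
 \Big(1-\frac{v(U)}T\Big)^{d-1}=a^{d-1}\Big(1+\frac\Xi T\Big)^{d-1}\le a^{d-1}e^{k\xi/\sigma}\le\frac1{k\mu}.
\end{equation}

Now condition on $T$, which fixes $s$. Then $Z$ is uniform on $\{z\ge0\mid|z|=T\}$. A fixed $u\ge0$ with $v(u)\le T$ therefore satisfies $u\le Y$ with probability $(1-v(u)/T)^{d-1}$. So the conditional density of $U$ is
\[
 a^{-d}e^{(v(u)-T)/a}\cdot\Big(1-\frac{v(u)}T\Big)^{d-1}\qquad(v(u)\le T).
\]
For $y\in X$ we have $|sy|\le ad+T$. By~\eqref{eq:box}, the first factor has integral at most $1$ over $[0,sy]$. With~\eqref{eq:small} this gives $\Pr[G\text{ and }U\le sy]\le1/(k\mu)$. Summing over $y\in X$, we find $\Pr[G\text{ and }U\notin sD]\ge1-3/k$. As $e^\Xi\ge e^{-\xi}$ on $G$, the claim follows from~\eqref{eq:exp}.
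\end{proof}

It is convenient to pass to logarithms. For $\mu\ge2$ we put
\[
 q=\mu^{-1/(d-1)},\qquad b=-\ln q,\qquad m=d(1-q),\qquad \omega=d(1-q)^2,
\]
and $\varphi(x)=x-1+e^{-x}$, so that $\psi(e^{-x})=e^{-\varphi(x)}$. With absolute constants,
\begin{equation}\label{eq:sizes}
 m\ge1/2,\qquad m=\Theta(\min\{d,\ln\mu\}),\qquad \min\{1,\varphi(b)\}=\Theta(\omega/d).
\end{equation}

\begin{lemma}\label{lem:theta}
For every $k\ge4$ there is a constant $C_k$ such that, for all $d,\mu\ge2$, every multiset $X$ of at most $\mu$ points of $\Delta$ satisfies
\[
 -\ln\gamma(X)\le d\varphi(b)+C_k\,\omega/\sqrt m-\ln(1-3/k).
\]
\end{lemma}

\begin{proof}
Take $a=\exp(-b-h/(d-1))$ with $h=c\sqrt m$. Then $\mu a^{d-1}=e^{-h}$, and $\sigma d\le m+2h\le(1+3c)m$ because $m\ge1/2$. Condition~\eqref{eq:cond} holds if $\ln k+2k^2\sqrt{(1+3c)m}\le c\sqrt m$, which is true for a constant $c$ depending only on $k$. Since $\varphi'(x)=1-e^{-x}\le\sigma$ for $x\le-\ln a$, Lemma~\ref{lem:gain} gives
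\[
 -\ln\gamma(X)\le d\varphi(b)+2h\sigma+2k\sqrt{\sigma^3d}-\ln(1-3/k).
\]
Both middle terms are at most a constant, depending on $k$, times $m^{3/2}/d=\omega/\sqrt m$.
\end{proof}

A large gain forces large contributions in a locally optimal set. This keeps all its points away from the vertices of the front.

\begin{lemma}\label{lem:vertex}
Let $X$ be locally optimal for $\Delta$ and let $\gamma(X)=e^{-\theta}$. Then $\psi(y_i)\ge e^{-\theta}$ for all $y\in X$ and all $i$, and
\[
 -\ln\Big(1-\frac1{\APP(X)}\Big)\le\frac\theta d+\frac{\ln\big(2e^2(1+\min\{\theta,d\})\big)}{d-1}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the exclusive region of $y\in X$. Then $\vol(E)\ge e^{-\theta}$ by Lemma~\ref{lem:local}, and~\eqref{eq:amgm} gives the first claim. In particular $\theta\ge0$, and $y_1\le2(1+\theta)$ because $\ln y_1\le y_1/2$.

We bound the extent of $E$ in the first coordinate. Let $u\in E$, $\tau=y_1-u_1$ and $u'=y-\tau e_1\ge u$. The point $z=u'+(\tau/d)\one$ lies in $\Delta$. No interior point of $[u',z]$ is dominated by $y$ or by any other point of $X$. Hence $\tau\le de^{-\theta/d}$. We use this bound if $\theta>d$ and the bound $\tau\le y_1\le2(1+\theta)$ if $\theta\le d$. In both cases
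\[
 \tau\le2e\,(1+\min\{\theta,d\})\,e^{-\theta/d}.
\]
Together with~\eqref{eq:amgm} this yields
\[
 e^{-\theta}\le\vol(E)\le2e^2(1+\min\{\theta,d\})\,e^{-\theta/d}\,(1-y_1/d)^{d-1}.
\]
The vertex $de_1$ shows that some $y\in X$ has $y_1/d\ge1/\APP(X)$. Taking logarithms for this $y$ proves the second claim.
\end{proof}

\subsection{The worst-case approximation ratio}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d,\mu\ge2$ and $q=\mu^{-1/(d-1)}$. In parts 2 to 4, $d\to\infty$ and $\mu$ depends on $d$.
\begin{enumerate}
\item With absolute constants,
\[
 \Ahyp(d,\mu)-1=\Theta\Big(\min\Big\{d,\ \frac{qe^{1-q}}{1-qe^{1-q}}\Big\}\Big).
\]
\item If $\ln\mu/\sqrt d\to\infty$, then
\[
 \Ahyp(d,\mu)-1=(1+o(1))\,\frac{qe^{1-q}}{1-qe^{1-q}}.
\]
\item If $\ln\mu/\sqrt d\to0$, then in every locally optimal set $X$ for $\Delta$ all coordinates of all points are $1+o(1)$, uniformly, and $\APP(X)=(1+o(1))\,d$.
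\item If $\ln\mu/\ln d\to\infty$, then
\[
 \Aopt(d,\mu)-1=(1+o(1))\,\frac q{1-q}.
\]
\end{enumerate}
In parts 1 and 2 the upper bounds hold for every locally optimal set of every convex problem, and the lower bounds hold for every locally optimal set for $\Delta$.
\end{theorem}

\begin{proof}
Let $F(x)=1/(e^x-1)$. Then $F(b)=q/(1-q)$ and $F(\varphi(b))=\psi(q)/(1-\psi(q))$. The error of a solution set $X$ is $F(\ell)$, where $\ell=-\ln(1-1/\APP(X))$. Since $(1-e^{-x})/x$ decreases,
\begin{equation}\label{eq:F}
 1\le\frac{F(x)}{F(x')}\le\frac{x'}x\,e^{x'-x}\qquad(0<x\le x').
\end{equation}
So a change of $x$ by $o(\min\{1,x\})$ changes $F(x)$ by a factor $1+o(1)$, and an increase by $O(\min\{1,x\})$ changes it by a bounded factor.

\emph{Upper bounds in parts 1 and 2.} Let $X$ be locally optimal for a convex problem. Theorem~\ref{thm:upper} gives $\ell\ge\varphi(b-\eta)$ with $\eta=\min\{b/d,\ln(ed)/(d-1)\}$. We have $\varphi'\le1$, and $\varphi(x)/x^2=\int_0^1(1-s)e^{-sx}\,ds$ decreases. Thus~\eqref{eq:F} yields
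\[
 \APP(X)-1\le\Big(\frac d{d-1}\Big)^2(ed)^{1/(d-1)}\,F(\varphi(b)).
\]
The factor in front of $F$ is bounded and tends to $1$. Part 1 also uses $\APP(X)\le5d$.

\emph{Lower bounds in parts 1 and 2.} Let $X$ be locally optimal for $\Delta$, with $\gamma(X)=e^{-\theta}$. Lemma~\ref{lem:theta} with $k=4$ gives $\theta\le d\varphi(b)+O(1+\omega/\sqrt m)$. By~\eqref{eq:sizes}, $\min\{\theta,d\}=O(1+\omega)$. Lemma~\ref{lem:vertex} now shows that
\begin{equation}\label{eq:ell}
 \ell\le\varphi(b)+O\Big(\frac{\omega/\sqrt m+\ln(2+\omega)}d\Big).
\end{equation}
Let $x=\max\{\varphi(b),1/d\}$. The last term in~\eqref{eq:ell} is $O((1+\omega)/d)=O(\min\{1,x\})$. Hence $F(\ell)=\Omega(F(x))$, which proves part 1 since $F(1/d)=\Theta(d)$. In part 2 both $m$ and $\omega=m^2/d$ tend to infinity. The last term in~\eqref{eq:ell} is then $o(\omega/d)=o(\min\{1,\varphi(b)\})$, so $F(\ell)\ge(1-o(1))F(\varphi(b))$.

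\emph{Part 3.} Here $\omega\to0$ and $d\varphi(b)\le db^2/2\to0$. As $k$ in Lemma~\ref{lem:theta} is arbitrary, $\theta\to0$. By Lemma~\ref{lem:vertex}, $\psi(y_i)\to1$ and hence $y_i\to1$ uniformly. The largest coordinate in $\Delta$ is $d$, which gives the ratio.

\emph{Part 4.} By Theorem~\ref{thm:opt}, $\Aopt(d,\mu)-1$ lies between $(1-1/d)F(b+\eta')$ and $F(b-\eta')$ for some $\eta'=O(\ln d/d)$. By assumption $\eta'=o(\min\{1,b\})$.
\end{proof}

\subsection{Numerical evaluation of the limiting ratios}

The two ends of the range in Theorem~\ref{thm:main} have simple descriptions. For $q\to0$ we have $\psi(q)\sim eq$, and for $q\to1$ we have $1-\psi(q)\sim(1-q)^2/2$. Hence, as $d\to\infty$,
\begin{align*}
 \Ahyp-1&\sim e\,(\Aopt-1)&&\text{if }\ln\mu\gg d,\\
 \Ahyp&\sim2\Aopt^2\sim2\,(d/\ln\mu)^2&&\text{if }\sqrt d\ll\ln\mu\ll d.
\end{align*}
In between, if $\Aopt\to\alpha\in(1,\infty)$, then $\Ahyp\to1/\big(1-(1-1/\alpha)e^{1/\alpha}\big)$. Some rounded values are as follows.
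\begin{center}
\begin{tabular}{l|ccccc}
optimal approximation & 1.01 & 1.1 & 2 & 10 & 100\\\hline
optimal hypervolume distribution & 1.027 & 1.291 & 5.69 & 187 & 19867
\end{tabular}
\end{center}
The loss can also be expressed through the population size. An optimal selection guarantees the ratio $2$ with $(2+o(1))^d$ points. The hypervolume needs $(4.31\ldots+o(1))^d$ points.

\section{Influence of the reference point}\label{sec:ref}

The upper bounds for convex problems remain valid for every reference point $r\ge0$ that is dominated by the whole front, provided that some point of $K$ exceeds $r$ in all coordinates. If $\gamma_r(X)=0$, then $\APP(X)=1$ as in the proof of Theorem~\ref{thm:two}. Otherwise all points of a locally optimal set $X$ dominate $r$. Their translates by $-r$ then form a locally optimal set for the convex problem $\{x-r\mid x\in K,\ x\ge r\}$ and the reference point $0$. Finally, $x-r\le\alpha(y-r)$ implies $x\le\alpha y$.

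This covers the setting of~\cite{FNT} in which both extreme points are prescribed. The other $\mu-2$ points then maximize the hypervolume with respect to the componentwise minimum of the two extreme points. For $\mu\ge3$ the ratio is therefore at most $1+1/(\mu-2)$ on every concave front, under every scaling.

We now ask whether a well-chosen reference point can do better than the origin.

\subsection{Analytic results for a nearly linear front}

Let $\kappa_d=(2d)^{1/(d-1)}=1+O(\ln d/d)$ and
\[
 K_d=\Delta\ \cup\ \kappa_d\,\{y\in\Delta\mid y_i=0\text{ for some }i\}.
\]
This is the linear problem with a slight reward for giving up one objective. We have $\Delta\subseteq K_d\subseteq\kappa_d\Delta$, so $K_d$ is $\kappa_d$-convex. We admit all reference points that lie strictly below the linear front, that is, all $r\in\R^d$ with $|r^+|<d$. Their coordinates may differ from each other and may be arbitrarily negative.

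\begin{theorem}\label{thm:ref}
Let $d\to\infty$ and $\mu^{-1/(d-1)}\to q_0\in(0,1)$.
\begin{enumerate}
\item For all $(1+o(1))$-convex problems, every locally optimal set $X$ for the reference point $0$ has $\APP(X)\le1/(1-\psi(q_0))+o(1)$.
\item For $K_d$ and every $r$ with $|r^+|<d$, every locally optimal set $X$ has $\APP(X)\ge1/(1-\psi(q_0))-o(1)$, uniformly in $r$.
\item The problem $K_d$ has a solution set of size $\mu$ with ratio at most $1/(1-q_0)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:upper}. Part 3 follows from Theorem~\ref{thm:opt} applied to $\Delta$, since $K_d\subseteq\kappa_d\Delta$.

For part 2 write $\kappa=\kappa_d$ and $\rho=1-|r^+|/d\in(0,1]$. Let $X^\circ\subseteq\Delta$ consist of the points of $X$ whose coordinates are all positive. The map $y\mapsto\hat y=(y-r^+)/\rho$ takes $\Delta\cap\{y\ge r^+\}$ onto $\Delta$. Only points of $X^\circ$ in this set dominate anything in the open orthant above $r^+$. Lemma~\ref{lem:theta}, applied to their images, gives
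\begin{equation}\label{eq:gr}
 \gamma_r(X)\ge\rho^d\,(\psi(q_0)-o(1))^d,
\end{equation}
where the $o(1)$ depends neither on $r$ nor on $X$.

Let $y\in X^\circ$ have the exclusive region $E$. Let $N(u)$ be the number of positive coordinates of $u$, and let $E^\circ=\{u\in E\mid N(u)=d\}$. We claim that
\begin{equation}\label{eq:positive}
 \vol(E^\circ)\ge\vol(E)/(2d).
\end{equation}
Let $\Phi$ be the map that multiplies the positive coordinates of a vector by $\kappa$ and keeps the others. It is injective, satisfies $\Phi(u)\ge u$, and has the Jacobian $\kappa^{N(u)}$ almost everywhere. If we replace $y$ by $\kappa(y-y_ie_i)\in K_d$, the exclusive region of the new point contains $\Phi(E\cap\{u_i\le0\})$. By local optimality this set has volume at most $\vol(E)$. Averaging over $i$ gives
\[
 \vol(E)\ge\int_E\Big(1-\frac{N(u)}d\Big)\kappa^{N(u)}\,du.
\]
The function $(1-N/d)\kappa^N$ is log-concave in $N$, equals $1$ at $N=0$, and equals $2$ at $N=d-1$. It is therefore at least $2^{1/(d-1)}$ for $1\le N\le d-1$. No $u\in E$ has $N(u)=0$, because any other point of $X$ would dominate it. Hence $\vol(E)\ge2^{1/(d-1)}(\vol(E)-\vol(E^\circ))$, and~\eqref{eq:positive} follows.

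We have $E^\circ\subseteq[r^+,y]$. By Lemma~\ref{lem:local}, \eqref{eq:gr} and~\eqref{eq:positive}, it follows that $y\ge r^+$ and $\prod_j\hat y_j\ge(\psi(q_0)-o(1))^d$. By~\eqref{eq:amgm} this product is at most $ed\,(1-\hat y_i/d)^{d-1}$. Thus $\hat y_i/d\le1-\psi(q_0)+o(1)$ for every $i$.

Choose $i$ with $r_i^+\le1$, which is possible as $|r^+|<d$. Every $y\in X^\circ$ then satisfies
\[
 y_i/d\le(1+\hat y_i)/d\le1-\psi(q_0)+o(1).
\]
There are points of $\Delta$ with only positive coordinates arbitrarily close to $de_i$, and only members of $X^\circ$ can approximate them. Therefore $1/\APP(X)\le1-\psi(q_0)+o(1)$.
\end{proof}

\subsection{Distant reference points and averaging}

A negative reference point gives weight to the projections onto subsets of the objectives; see~\cite{WB}. This draws solutions towards the vertices. As the last proof shows, it also rewards them for abandoning some objectives. Averaging every solution with the Nash point keeps the first effect and undoes the second.

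\begin{theorem}\label{thm:repair}
Let $K$ be $\kappa$-convex with Nash point $n$, and let $t\ge3$ satisfy $\ln\mu\ge4d\ln t/t$. If $X$ is a locally optimal set of size $\mu$ for the reference point $r=-tn$, then $X'=\{(y+n)/(2\kappa)\mid y\in X\}$ is a solution set with $\APP(X')\le4\kappa t$.
\end{theorem}

\begin{proof}
We have $X'\subseteq K$ by $\kappa$-convexity. Normalize so that $n=\one$, and put $k=\ln t\ge1$. Let $g(u)=\prod_ig_1(u_i)$, where $g_1(x)=1$ for $-t\le x\le0$ and $g_1(x)=e^{1+ex/t}$ for $x>0$. For $x\ge0$,
\[
 \int_{-t}^xg_1=t\,e^{ex/t}\qquad\text{and}\qquad\int_{-t}^\infty g_1^{-k}=t+\frac1{ek}\le t\,e^{k/t}.
\]
So one of the $\mu$ exclusive regions, say $E$, has $\int_Eg^{-k}\le t^de^{kd/t}/\mu$. As $K\subseteq\Delta$, it also has $\int_Eg\le t^de^{ed/t}$. H\"older's inequality gives
\[
 \vol(E)^{k+1}\le\Big(\int_Eg^{-k}\Big)\Big(\int_Eg\Big)^k\le t^{d(k+1)}\,\frac{e^{(e+1)kd/t}}\mu<t^{d(k+1)}.
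\]
By Lemma~\ref{lem:local}, $\gamma_r(X)<t^d$.

Let $x\in K$ and $I=\{i\mid x_i\ge2t\}$. Consider the box with sides $[x_i/2,x_i]$ for $i\in I$ and $[-t,0]$ for $i\notin I$. It lies in $[r,x]$ and has volume at least $t^d$, so it meets $D_r(X)$. Hence some $y\in X$ has $y_i\ge x_i/2$ for all $i\in I$. Then $(y_i+1)/2\ge x_i/(4t)$ holds both for $i\in I$ and for $i\notin I$.
\end{proof}

Suppose that $\ln d\ll\ln\mu\ll d$, so that $\Aopt\sim d/\ln\mu$. We may then take $t=O(\Aopt\ln\Aopt)$. On convex problems the averaged set has ratio $O(\Aopt\ln\Aopt)$, whereas $\Ahyp=\Theta(\min\{d,\Aopt^2\})$.

\section{Conclusions}\label{sec:concl}

Hypervolume maximization is used as a substitute for approximating the Pareto front, and we have determined what this costs on convex maximization problems. The guarantee never depends on the ranges of the objectives, and for two objectives it is exactly the best possible one. For many objectives the quantity $1-1/\APP$ rises from its optimal value $q$ to $qe^{1-q}$. This costs a factor $e$ for fine approximations, but it squares the ratio of coarse ones. On the linear front, a locally optimal population of $e^{o(\sqrt d)}$ points is asymptotically no better than a single point. On a nearly linear front, no reference point reduces the loss.

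Several questions remain open. For fixed $d\ge3$ we have determined $\Ahyp(d,\mu)-1$ only up to an absolute constant. The front in Theorem~\ref{thm:ref} is not exactly convex, and we do not know how much a front-dependent reference point can gain on exactly convex problems. We also do not know whether the logarithm in Theorem~\ref{thm:repair} is needed. Finally, our results describe the populations at which hypervolume selection stops, and not the time that an algorithm needs to reach them.

\end{document}
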